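# A Trichotomy for Label Matching in Adversarial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial domain adaptation moves source and target features until a discriminator cannot separate them. If the class proportions differ, this end point must mix the classes, so it matters whether, and how fast, training reaches it. We study this question for general pairs of generator losses, in the model where each feature follows its own gradient against an optimal discriminator. We show that every pair of losses defines a mean of the two feature densities, and that the curvature of this mean decides the outcome. A concave mean fills the gaps between classes: training reaches invariance in a time logarithmic in the smallest density and polynomial in the dimension. A linear mean preserves the gaps. A convex mean deepens them: on well-separated classes the label mismatch stays small for all time, and if the curvature is mild the class-conditional distributions are aligned without target labels. For Label Matching Deep Domain Adaptation (LAMDA), the three cases correspond to a positive, zero and negative weight on the transport cost. When the density between classes is $\varepsilon$, label matching lasts for a time $\Theta(\log(1/\varepsilon))$, for a time $\Theta(1/\varepsilon)$, and forever, respectively.

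## 1. Introduction

Labels are often plentiful in one domain and unavailable in another. Deep domain adaptation addresses this by training generators to make the two feature distributions agree (Ganin & Lempitsky, 2015). Agreement has a price. When the label marginals differ, no classifier on invariant features is accurate in both domains (Zhao et al., 2019; Le et al., 2021).

Le et al. (2021) therefore ask how to reduce the *data shift* while creating as little *label shift* as possible. Their method, LAMDA, moves both domains against a multi-class discriminator and charges target features a transport cost of weight $\alpha$. As they point out, the result is not a genuine min-max problem. Its effect on labels is supported by experiments, while their theorems describe the objective and say nothing about the path that training takes.

We analyze that path and find that the departure from a min-max problem is decisive. Our contributions are as follows.

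- Under any pair of generator losses, both densities diffuse toward a common mean $\sigma$ of the two. At every point of the latent space, $\sigma$ increases if the mean is concave and decreases if it is convex (Theorem 1).
- Under a concave mean, no gap between clusters can delay invariance by more than a logarithm of its depth (Theorem 3). This covers LAMDA and the non-saturating loss.
- Under a convex mean, the mass that ever crosses a low-density class boundary is small (Theorem 6). With mild curvature, the domains are still aligned within each class (Theorem 7).
- For LAMDA, these results determine how long label matching lasts. Reversing the sign of $\alpha$ makes it permanent (Corollary 10).

**Related work.** The bound of Ben-David et al. (2010) contains a joint error that alignment can enlarge (Zhao et al., 2019; Johansson et al., 2019). Known remedies relax the divergence (Wu et al., 2019) or estimate class weights (Tachet des Combes et al., 2020). The latter work calls class-conditional alignment *generalized label shift*. Shrestha et al. (2026) study when the transport between domains is identifiable. These results concern solutions of an objective, whereas ours concern training.

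Our particle model comes from the theory of generative adversarial networks (Gao et al., 2019; Huang & Zhang, 2023; Yi et al., 2023). Yi et al. are closest, since they allow general monotone generator losses. In those works one distribution is frozen, and the effect studied here requires both to move. Lu et al. (2019) obtain sampling rates independent of barriers by creating and destroying mass, whereas our features only move locally.

Several ingredients have precedents elsewhere. Our change of variables is a hyperbolic-parabolic normal form in the spirit of Kawashima & Shizuta (1988). Conductances that grow with use appear in Physarum models, whose analysis also sums log-conductances along paths (Tero et al., 2007; Bonifaci et al., 2012). Conductances that decay under large gradients appear in fuse networks (de Arcangelis et al., 1985) and image processing (Perona & Malik, 1990). We also use Morrey's averaging over rays and Łojasiewicz's finite-length argument.

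## 2. Main Theoretical Results

### 2.1. Theoretical setting

The latent space is the torus $(\mathbb R/\mathbb Z)^m$. At training time $\tau$, the source and target features have densities $p_\tau$ and $q_\tau$. The discriminator gives the target a weight $w\in[1/3,2/3]$. Set

$$P=(1-w)p,\qquad Q=wq,\qquad \rho=P+Q,\qquad u=Q/\rho .$$

Thus $\rho$ is the pooled density and $u$ is the optimal discriminator.

A source feature at $z$ pays $\ell^s(u(z))$ and a target feature pays $\ell^t(u(z))$. Each feature follows the negative gradient of its loss, and the discriminator remains optimal. Define

$$a(u)=u\,(\ell^t)'(u),\qquad b(u)=-(1-u)\,(\ell^s)'(u).$$

The continuity equations are

$$\partial_\tau Q=\operatorname{div}(\rho\,a(u)\nabla u),\qquad \partial_\tau P=-\operatorname{div}(\rho\,b(u)\nabla u).\tag{1}$$

This is a population model with unrestricted generators, in which only the adversarial losses exert a force. Section 3 derives it from LAMDA.

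Let $\Gamma=a'b-ab'$. We make two assumptions, with a constant $B\ge1$.

- **(A.1)** We have $\rho_0>0$, and $u_0$ takes values in a closed interval $I\subset[0,1]$ on which $a,b$ are smooth and lie in $[1/B,B]$.
- **(A.2)** For some $\gamma\in(0,1]$, one of the following holds on $I$: $\gamma\le\Gamma\le B\gamma$ (the *concave case*), $\Gamma=0$ (the *linear case*), or $\gamma\le-\Gamma\le B\gamma$ (the *convex case*).

Throughout, $K$ denotes positive constants that depend only on $B$.

Each example keeps its label in $\{1,\dots,C\}$ as it moves. The label marginals are $\pi^s$ and $\pi^t$. The errors of a latent classifier $\mathcal A$ at time $\tau$ are $R^s_\tau(\mathcal A)$ and $R^t_\tau(\mathcal A)$.

### 2.2. The mean of the source and target domains

Define functions $D,\omega,\Theta$ on $I$ by

$$D=(1-u)a+ub,\qquad \frac{\omega'}{\omega}=\frac{b-a}{D},\qquad \max_I\omega=1,\qquad \Theta'=\frac{D}{\omega^2}.$$

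All of $D,\omega,\Theta'$ lie in $[1/K,K]$. Put $\sigma=\rho\,\omega(u)$ and $\theta=\Theta(u)$. As a function of $(P,Q)$, $\sigma$ is increasing and homogeneous of degree one. We call it the *mean* of the two domains.

**Theorem 1.** *Every smooth solution of (1) with $\rho>0$ satisfies*

$$\partial_\tau Q=\operatorname{div}\big(D\sigma\nabla(Q/\sigma)\big),\qquad \partial_\tau P=\operatorname{div}\big(D\sigma\nabla(P/\sigma)\big),\tag{2}$$

*and*

$$\sigma\,\partial_\tau\theta=D\operatorname{div}(\sigma\nabla\theta),\qquad \partial_\tau\log\sigma=\frac{\Gamma}{D}\,|\nabla u|^2.\tag{3}$$

*Moreover, $\omega''=-\omega\Gamma/D^2$. Hence the mean is concave, linear or convex in the three cases of (A.2).*

| Loss | $\ell^t$ | $\ell^s$ | Mean, up to a constant | $\Gamma$ |
|---|---|---|---|---|
| Min-max | $\log u$ | $\log(1-u)$ | $P+Q$ | $0$ |
| Logit | $\log\frac{u}{1-u}$ | $\log\frac{1-u}{u}$ | $\sqrt{PQ}$ | $\frac1{u^2(1-u)^2}$ |
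| Non-saturating | $-\log(1-u)$ | $-\log u$ | $\frac{PQ}{P+Q}$ | $\frac2{u(1-u)}$ |
| LAMDA | $\log u-\alpha\log(1-u)$ | $\log(1-u)$ | $P^{\frac\alpha{1+\alpha}}\big(P+(1+\alpha)Q\big)^{\frac1{1+\alpha}}$ | $\frac\alpha{(1-u)^2}$ |

We do not know whether (1) has global smooth solutions. In the convex case we expect the density to vanish in finite time. To follow training for all time, we use a finite-volume version of (2) and track the dependence on its resolution.

**The grid flow.** Let $n\ge3$, and restrict features to the periodic grid of spacing $1/n$. On this grid, $\int$ means $n^{-m}\sum_z$. For an edge $e=\{z,z'\}$, set

$$|\nabla_e\varphi|=n|\varphi_{z'}-\varphi_z|,\qquad c_e=\min(\sigma_z,\sigma_{z'}),\qquad D_e=\omega(u_z)\,\omega(u_{z'})\,\frac{\theta_{z'}-\theta_z}{u_{z'}-u_z},$$

with $D_e=D(u_z)$ when $u_z=u_{z'}$. The grid flow is

$$\dot Q_z=n^2\sum_{z'\sim z}c_eD_e\Big(\frac{Q_{z'}}{\sigma_{z'}}-\frac{Q_z}{\sigma_z}\Big),\qquad\text{and likewise for }P.\tag{4}$$

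On smooth densities, the right side of (4) converges to that of (2) as $n\to\infty$.

Individual features carry the net flux. A target feature jumps from $z$ to $z'$ at rate $n^2c_eD_e(Q_z/\sigma_z-Q_{z'}/\sigma_{z'})_+/Q_z$, and source features jump analogously. Every jump is to a neighbor with a smaller loss.

**Proposition 2.** *The grid flow has a unique solution for all time, with $\rho>0$ and $u\in I$. It satisfies*

$$\sigma_z\dot\theta_z=D(u_z)\,n^2\sum_{z'\sim z}c_e(\theta_{z'}-\theta_z),\qquad \dot\sigma_z=\sum_{e\ni z}k_{z,e}\,c_e|\nabla_e\theta|^2.\tag{5}$$

*In the linear case $k_{z,e}=0$. Otherwise $k_{z,e}$ has the sign of $\Gamma$, and $\gamma/K\le|k_{z,e}|\le K\gamma$.*

All proofs appear in the supplementary material.

### 2.3. Data shift under a concave mean

**Theorem 3.** *In the concave case, let $\rho_{\min}=\min\rho_0$. For the grid flow at every resolution $n$, and for every smooth solution of (1) with $\rho>0$ on $[0,\tau]$,*

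$$\|p_\tau-q_\tau\|_1^2\le \frac{K\,m^2\big(m+\log(1/\rho_{\min})\big)}{\gamma\,\tau}.$$

Combining this with the trade-off of Zhao et al. (2019) and Le et al. (2021) gives a deadline for label matching.

**Corollary 4.** *In the setting of Theorem 3, let $\Delta=\|\pi^s-\pi^t\|_1>0$. If*

$$\tau\ge \frac{K\,m^2\big(m+\log(1/\rho_{\min})\big)}{\gamma\Delta^2},$$

*then every classifier has $R^s_\tau(\mathcal A)+R^t_\tau(\mathcal A)\ge\Delta/4$.*

*Remark 5.* Theorem 3 involves no Poincaré constant and no assumption on the shape of the clusters. This has two consequences.

- If invariance is the only goal, a concave mean can be exponentially faster than the min-max loss (Corollary 10).
- If the label marginals differ, well-separated classes give little protection. Corollary 4 applies even when the class-conditional distributions agree exactly at initialization.

### 2.4. Label shift under a convex mean

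We now work with the grid flow. Suppose that, at time zero, the examples with label $i$ in both domains lie in $A_i$, where $A_1,\dots,A_C$ partition the grid and $C\ge2$. Training does not use this partition.

A *boundary edge* joins two different regions. Let $M$ be the number of boundary edges. For $e=\{z,z'\}$ let $c^0_e=\min(\rho_0(z),\rho_0(z'))$, and define the weighted area of the class boundaries by

$$\kappa=n^{1-m}\sum_{\text{boundary }e}c^0_e .$$

Let $X(\tau)$ be the probability that a feature has crossed a boundary edge by time $\tau$, summed over the two domains. The classifier given by the partition has $R^s_\tau+R^t_\tau\le X(\tau)$.

**Theorem 6.** *In the convex case, the grid flow converges as $\tau\to\infty$, and*

$$X(\tau)\le K\kappa\sqrt{\frac{\tau}{\gamma}},\qquad X(\infty)\le K\sqrt{\frac{Mn^{m-1}\kappa}{\gamma}}.$$

*In particular, if $m=1$ and the regions are arcs, then $X(\infty)\le K\sqrt{C\kappa/\gamma}$ at every resolution.*

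A flow that did nothing would also preserve labels, so we must show that alignment still happens. Let $p_{\tau,i}$ and $q_{\tau,i}$ be the feature densities of class $i$, and let $\nu_{\tau,i}$ be $\rho_\tau$ conditioned on $A_i$. The class-conditional shift is

$$\delta_\tau=\sum_i\Big(\pi^s_i\|p_{\tau,i}-\nu_{\tau,i}\|_1+\pi^t_i\|q_{\tau,i}-\nu_{\tau,i}\|_1\Big).$$

We say that the classes have Cheeger constant at least $h>0$ if, for every $i$ and every function $\varphi$,

$$\min_{\xi\in\mathbb R}\int_{A_i}|\varphi-\xi|\,\rho_0\le\frac{n^{-m}}{h}\sum_{e\subset A_i}c^0_e|\nabla_e\varphi|.\tag{6}$$

**Theorem 7.** *In the convex case, the following hold for all $\tau>0$.*

*i) Under (6),*

$$\delta_\tau\le K\Big(X(\tau)+\frac{\sqrt{m/\tau}+mn\gamma}{h}\Big).$$

*ii) Let $m=1$ and let $u_0$ be $L$-Lipschitz. Suppose that each $A_i$ contains an arc on which $\rho_0\ge\rho_*$, and let $\zeta$ be the initial pooled mass outside these arcs. If $\gamma L^2\le\rho_*^2/K$, then at every resolution*

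$$\delta_\tau\le K\big(X(\tau)+\zeta+\gamma+(\rho_*\tau)^{-1/2}\big).$$

*iii) If $\pi^t_i\le\Lambda\pi^s_i$ for all $i$, then every classifier satisfies*

$$R^t_\tau(\mathcal A)\le\Lambda\big(R^s_\tau(\mathcal A)+\delta_\tau\big).$$

*Remark 8.* We note the following.

- Theorem 6 and the bounds on $\delta_\tau$ place no condition on the label marginals. They need no stopping time and no estimate of class weights.
- There is no conflict with the lower bounds for invariant features. Training aligns the class-conditional distributions and leaves the class proportions different.
- The source and target may overlap very little. The losses $\ell^t=\log u-\gamma u$ and $\ell^s=\log(1-u)$, with $\gamma\le1/2$, fall in the convex case with $I=[0,1]$ and $B=2$.

## 3. Label Matching in LAMDA

Let $\eta(z)$ be the source class posterior at $z$. LAMDA's discriminator $d$ has $C+1$ outputs and maximizes

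$$\int\Big(p\sum_{i\le C}\eta_i\log d_i+q\log d_{C+1}+p\log(1-d_{C+1})\Big).$$

A source feature pays $\log(1-d_{C+1})$. A target feature pays

$$\log d_{C+1}-\alpha\sum_{i\le C}S_i\log d_i,$$

where the transport probabilities $S_i$ come from the source classifier. We hold $S$ fixed during the generator step, as in Eq. (10) of Le et al. (2021).

**Proposition 9.** *Suppose that the discriminator is optimal and $S=\eta$. Wherever $\eta$ is smooth and positive, or locally constant, these forces are those of (1) with $w=1/3$ and*

$$a=1+\frac{\alpha u}{1-u},\qquad b=1,\qquad \Gamma=\frac{\alpha}{(1-u)^2}.$$

LAMDA has two further terms. Its authors set the reconstruction weight to zero. The classification loss exerts no force in the continuous flow when the source classes occupy disjoint regions and the classifier is optimal. We omit both terms.

**The effect of the transport cost.** Fix the grid, the partition, and densities $\bar p,\bar q$ with the following properties:

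- $\bar q\le B_0\bar p$ for some $B_0\ge2$;
- $\bar p$ vanishes at the endpoints of all boundary edges;
- each $A_i$ and each $A_i\cap\{\bar p>0\}$ is nonempty and connected;
- the label marginals of $\bar p$ and $\bar q$ are at $\ell_1$ distance $\bar\Delta>0$.

Start from $p_0=(1-\varepsilon)\bar p+\varepsilon$ and $q_0=(1-\varepsilon)\bar q+\varepsilon$, with $0<\varepsilon\le1/2$. The *lifetime* $\tau^*$ is the first time at which every classifier has $R^s_\tau+R^t_\tau\ge\bar\Delta/8$.

**Corollary 10.** *For each $\alpha\in[-1/B_0,1]$ and all sufficiently small $\varepsilon$,*

$$\tau^*=\begin{cases}\Theta\big(\alpha^{-1}\log(1/\varepsilon)\big),&\alpha>0,\\ \Theta(1/\varepsilon),&\alpha=0,\\ \infty,&\alpha<0.\end{cases}$$

*For $\alpha<0$, every $\varepsilon$ and every $\tau>0$,*

$$\delta_\tau=O\Big(\tau^{-1/2}+|\alpha|+\sqrt{\varepsilon/|\alpha|}\Big).$$

*The implied constants depend on the fixed data, but not on $\alpha$, $\varepsilon$ or $\tau$.*

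Thus the logarithm and the factor $1/\gamma$ in Theorem 3 are both necessary. With $\alpha=-\varepsilon^{1/3}$, the class-conditional shift is $O(\varepsilon^{1/3})$ at every time after $\varepsilon^{-2/3}$.

Le et al. use $\alpha=0.5$, which is in the concave case. This does not contradict their experiments. The loss of label matching requires unequal label marginals, and a practical classifier exerts forces that our model omits.

## 4. Conclusion

Generator losses that share the equilibrium $p=q$ can treat labels in opposite ways. The difference is captured by a mean of the two feature densities. A concave mean forces invariance quickly, together with the label mismatch that invariance entails. A mildly convex mean aligns well-separated classes one by one and keeps them apart permanently.

Several questions remain open. We have not proved that the grid flow converges to a solution of (1) as $n\to\infty$. Theorem 3 is independent of the resolution in every dimension, but the permanent guarantees are independent of it only when $m=1$. Finite samples and parametric generators are also outside our analysis.

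---

# Supplementary Material

## A. The mean of the source and target domains

**Proof of Theorem 1.** Put $f(u)=u/\omega(u)$ and $g(u)=(1-u)/\omega(u)$, so that $Q=\sigma f$ and $P=\sigma g$. The definition of $\omega$ gives

$$f'=\frac a{D\omega},\qquad g'=-\frac b{D\omega},\qquad \frac{\partial\sigma}{\partial Q}=\frac{\omega b}D,\qquad \frac{\partial\sigma}{\partial P}=\frac{\omega a}D.\tag{7}$$

The first two identities turn (1) into (2). The last two give

$$\partial_\tau\sigma=\frac\omega D\Big(b\operatorname{div}(\rho a\nabla u)-a\operatorname{div}(\rho b\nabla u)\Big)=\frac{\sigma\Gamma}D|\nabla u|^2.$$

Since $gf'-fg'=\omega^{-2}$, we also have

$$\partial_\tau u=\frac{P\,\partial_\tau Q-Q\,\partial_\tau P}{\rho^2}=\frac\sigma{\rho^2}\operatorname{div}\big(D\sigma(g\nabla f-f\nabla g)\big)=\frac\sigma{\rho^2}\operatorname{div}(\sigma\nabla\theta).$$

Multiplying by $\sigma\Theta'$ proves (3). The maximum principle for (3) keeps $u$ in $I$.

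Finally, $D'=(1-u)a'+ub'+b-a$, so

$$\frac{\omega''}{\omega}=\frac{(b-a)^2+(b'-a')D-(b-a)D'}{D^2}=-\frac\Gamma{D^2}.$$

The function $(P+Q)\,\omega(Q/(P+Q))$ is concave or convex exactly when $\omega$ is. ∎

**Proof of Proposition 2.** For neighbors $z,z'$,

$$g(u_z)f(u_{z'})-f(u_z)g(u_{z'})=\frac{u_{z'}-u_z}{\omega(u_z)\,\omega(u_{z'})}.$$

By (4) and the choice of $D_e$, it follows that

$$\dot u_z=\frac{\sigma_z}{\rho_z^2}\,n^2\sum_{z'\sim z}c_e(\theta_{z'}-\theta_z).$$

Multiplying by $\sigma_z\Theta'(u_z)$ gives the first identity in (5).

By (7),

$$\dot\sigma_z=\frac{\omega(u_z)}{D(u_z)}\,n^2\sum_{z'\sim z}c_eD_e\int_{u_z}^{u_{z'}}\frac{b(u_z)a(v)-a(u_z)b(v)}{D(v)\,\omega(v)}\,dv .$$

The numerator equals $b(u_z)b(v)\int_{u_z}^v\Gamma/b^2$. Hence the outer integral vanishes in the linear case. In the other cases it has the sign of $\Gamma$, and its size is within a factor $K$ of $\gamma(u_{z'}-u_z)^2$. Since $D_e$ and $\Theta'$ lie in $[1/K,K]$, the second identity follows.

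For existence, extend $a,b$ smoothly to a neighborhood of $I$. The vector field in (4) is locally Lipschitz while $\rho>0$. By (5), $\max\theta$ cannot increase and $\min\theta$ cannot decrease, so $u$ stays in $I$. Since $c_e\le\sigma_z$ for $e\ni z$,

$$\Big|\frac{d}{d\tau}\log\sigma_z\Big|\le K\gamma mn^2.\tag{8}$$

The solution therefore stays in a compact subset of $\{\rho>0\}$ on bounded time intervals, and it is global.

The jump rates are at most $Kn^2$, and their forward equation is (4). Since $f$ increases and $g$ decreases, target features jump toward smaller $u$ and source features toward larger $u$. ∎

## B. Data shift under a concave mean

**Proof of Theorem 3.** By (3) or (5), $\sigma$ is nondecreasing in time at every point. Also $\int\sigma_\tau\le\int\rho_\tau=1$. Put $H=\log(1/\min\sigma_0)$, so that

$$0\le H\le K+\log(1/\rho_{\min}).$$

Let $\bar\theta_r=\int\theta_r$ be the unweighted spatial average at time $r$. We first show that, for every point $z$,

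$$\int_0^\tau\big(\theta_r(z)-\bar\theta_r\big)^2dr\le \frac{Km^2(m+H)}{\gamma}.\tag{9}$$

*Step 1: exponential integrability on the grid.* Let $W_e=\int_0^\tau|\nabla_e\theta_r|^2dr$. At each time, $c_e$ equals $\sigma$ at one endpoint of $e=\{z,z'\}$. Every term of $\dot\sigma$ in (5) is nonnegative, so

$$\frac d{dr}\log(\sigma_z\sigma_{z'})\ge2\gamma_1|\nabla_e\theta|^2,\qquad\text{where }\gamma_1=\gamma/K.$$

Integrating in time and using the arithmetic-geometric mean inequality gives

$$\exp(\gamma_1W_e)\le \exp(H)\,\frac{\sigma_\tau(z)+\sigma_\tau(z')}2 .$$

Summing over the edges parallel to the $j$th axis, we obtain

$$n^{-m}\sum_{e\parallel j}\exp(\gamma_1W_e)\le \exp(H).\tag{10}$$

*Step 2: averaging over paths.* Let $Y$ be uniform on $[0,1)^m$, and consider the path $v\mapsto z+\lfloor nvY\rfloor/n$ for $v\in[0,1]$. Almost surely it moves along grid edges. It has at most $mn$ edges, and its endpoint is uniform on the grid. By Jensen's inequality and Cauchy–Schwarz, the left side of (9) is at most

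$$\frac mn\,\mathbb E\sum_{e\in\text{path}}W_e.\tag{11}$$

Fix a direction $j$. For $1\le i<n$, let $\mathcal E_i$ be the set of edges in direction $j$ that lead from offset $(i-1)/n$ to offset $i/n$, measured from $z$. The path uses at most one edge of $\mathcal E_i$. If it does, it uses it at $v=i/(nY_j)\ge i/n$. Conditionally on $Y_j$, the other offsets at that moment are independent, and each takes any given value with probability at most $1/(nv)\le1/i$. Hence each edge of $\mathcal E_i$ is used with probability at most $i^{1-m}$.

Apply the inequality $x\le\log N_i+\exp(x)/N_i$ with $N_i=(n/i)^{m-1}\exp(H)\ge1$. Together with (10), it gives

$$\frac{\gamma_1}n\,\mathbb E\sum_{\substack{e\in\text{path}\\ e\parallel j}}W_e\le\frac1n\sum_{i=1}^{n-1}\log N_i+\exp(-H)\,n^{-m}\sum_{e\parallel j}\exp(\gamma_1W_e)\le H+(m-1)+1 .$$

Here we used $n^{-1}\sum_{i<n}\log(n/i)\le1$. Summing over $j$ and substituting into (11) proves (9) on the grid.

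*Step 3: smooth solutions.* Let $W(z)=\int_0^\tau|\nabla\theta_r(z)|^2dr$. By (3), $\int\exp(\gamma_1W)\le\exp(H)$. The point $z+vY$ has density at most $v^{-m}$, so Jensen's inequality gives

$$\gamma_1\,\mathbb E\,W(z+vY)\le H+m\log(1/v).$$

Since $|Y|^2\le m$, the left side of (9) is at most

$$m\int_0^1\mathbb E\,W(z+vY)\,dv\le \frac{m(H+m)}{\gamma_1}.$$

*Step 4: conclusion.* We have $q-p=\rho(u-w)/(w(1-w))$ and $\int\rho u=w$. For $r\le\tau$, we also have $\rho_r\le K\sigma_r\le K\sigma_\tau$. Therefore

$$\|p_r-q_r\|_1^2\le K\operatorname{Var}_{\rho_r}(u_r)\le K\int\sigma_\tau\,(\theta_r-\bar\theta_r)^2 .$$

The weight $\sigma_\tau$ does not depend on $r$ and has mass at most one. Integrating in $r$ and applying (9) at every point yields

$$\int_0^\tau\|p_r-q_r\|_1^2\,dr\le \frac{Km^2(m+H)}{\gamma}.$$

By (2) or (4), $p$ and $q$ solve the same linear forward Kolmogorov equation, with time-dependent coefficients. Their $L^1$ distance is therefore nonincreasing, and the left side is at least $\tau\|p_\tau-q_\tau\|_1^2$. ∎

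**Proof of Corollary 4.** In each domain, the law of the predicted label is within twice the error of the label marginal, in $\ell_1$. The two predicted laws are within $\|p_\tau-q_\tau\|_1$ of each other. This gives the known inequality

$$\|\pi^s-\pi^t\|_1\le2R^s_\tau(\mathcal A)+2R^t_\tau(\mathcal A)+\|p_\tau-q_\tau\|_1.\tag{12}$$

At the stated time, Theorem 3 makes the last term at most $\Delta/2$. ∎

## C. Label shift under a convex mean

For a function on edges, write $\langle\psi\rangle=n^{-m}\sum_e\psi_e$. Define

$$J_e=c_e|\nabla_e\theta|,\qquad E=\langle c|\nabla\theta|^2\rangle,\qquad F=\int\frac{\sigma\dot\theta^2}{D},\qquad G=\langle c|\nabla\theta|^4\rangle .$$

In either domain, the expected number of jumps across $e$ per unit time is at most $Kn^{1-m}J_e$. Hence, in all three cases of (A.2),

$$X(\tau)\le K\sum_{\text{boundary }e}\ \int_0^\tau n^{1-m}J_e\,dr.\tag{13}$$

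Minima of finitely many $\sigma_z$ are locally Lipschitz in time. At almost every time, the derivative of such a minimum equals $\dot\sigma_z$ at a minimizing node. The differential inequalities below hold at those times.

**Proof of Theorem 6.**

*Step 1: finite times.* Every term of $\dot\sigma$ in (5) is now nonpositive, so

$$\dot c_e\le-\frac\gamma K\,c_e|\nabla_e\theta|^2.\tag{14}$$

Multiplying by $2c_e$ and integrating gives

$$\int_0^\infty J_e^2\,dr\le \frac{K(c^0_e)^2}{\gamma}.$$

Cauchy–Schwarz and (13) now give $X(\tau)\le K\kappa\sqrt{\tau/\gamma}$.

*Step 2: dissipation.* Differentiate $E$, sum by parts using (5), and apply (14). This gives

$$-\dot E\ge2F+\frac\gamma K\,G.\tag{15}$$

*Step 3: the total current.* Send a flow of size $n^{1-m}J_e$ along each edge, from larger to smaller $\theta$. This flow is acyclic. By (5), its net inflow at $z$ is $n^{-m}\sigma_z\dot\theta_z/D(u_z)$. It is therefore a sum of flows along simple paths, with total weight

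$$V=\frac12\int\frac{\sigma|\dot\theta|}{D}\le K\sqrt F .$$

A simple path uses each edge at most once and has fewer than $n^m$ edges. Hence

$$n^{1-m}J_e\le K\sqrt F\quad\text{for every }e,\qquad \langle J\rangle\le Kn^{m-1}\sqrt F.\tag{16}$$

*Step 4: decay of the energy.* We have $c|\nabla\theta|^2=J^{2/3}(c|\nabla\theta|^4)^{1/3}$. Hölder's inequality and (16) give

$$E^3\le\langle J\rangle^2G\le Kn^{2(m-1)}FG .$$

By (15),

$$-\dot E\ge\frac{\sqrt{\gamma FG}}{K}\ge\frac{\sqrt\gamma}{Kn^{m-1}}\,E^{3/2}.$$

Integrating the resulting lower bound on the derivative of $E^{-1/2}$ yields

$$E(\tau)\le \frac{Kn^{2(m-1)}}{\gamma\tau^2}.$$

If $E$ reaches zero it stays zero, and the bound still holds.

*Step 5: infinite time.* By Cauchy–Schwarz and (15),

$$\int_\tau^{2\tau}\sqrt F\,dr\le\sqrt{\tau E(\tau)}\le \frac{Kn^{m-1}}{\sqrt{\gamma\tau}}.$$

Summing over dyadic intervals gives the same bound, with a larger $K$, for $\int_\tau^\infty\sqrt F\,dr$. By (16), every $J_e$ is integrable in time, so $P$ and $Q$ converge.

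Split the integral in (13) at a time $\tau$, using Step 1 before it and (16) after it:

$$X(\infty)\le\frac K{\sqrt\gamma}\Big(\kappa\sqrt\tau+\frac{Mn^{m-1}}{\sqrt\tau}\Big).$$

Taking $\tau=Mn^{m-1}/\kappa$ proves the second bound. For $C$ arcs on the circle, $M=C$. ∎

**Proof of Theorem 7.**

*Step 1: little of the mean is lost.* By Theorem 1, $|\omega''|\le K\gamma$. Hence $\omega$ is within $K\gamma$ of an affine function on $I$. The integral of $\rho$ times an affine function of $u$ is conserved, because $\int P$ and $\int Q$ are. Therefore

$$\int(\sigma_0-\sigma_\infty)\le K\gamma.\tag{17}$$

By (5), $\frac d{d\tau}\int\sigma\le-\gamma E/K$, so $\int_0^\infty E\,dr\le K$. Since $E$ is nonincreasing,

$$E(\tau)\le K/\tau.\tag{18}$$

Call a node *safe* if $\sigma_\infty(z)\ge\sigma_0(z)/2$. By (17), the unsafe nodes have $\rho_0$-mass at most $K\gamma$. Since $\sigma$ decreases, we also have $\rho_\tau\le K\rho_0$.

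*Step 2: reduction to the discriminator.* Define

$$N_\tau=\sum_i\min_{\xi}\int_{A_i}|u_\tau-\xi|\,\rho_\tau ,$$

and let $\xi_i\in[0,1]$ be minimizers. A feature that has never crossed a boundary lies in the region of its label. Hence

$$\sum_i\|\pi^t_iq_{\tau,i}-q_\tau\mathbf 1_{A_i}\|_1\le2X(\tau).$$

Since $q_\tau=\rho_\tau u_\tau/w$, it follows that

$$\sum_i\Big\|\pi^t_iq_{\tau,i}-\frac{\xi_i}w\rho_\tau\mathbf 1_{A_i}\Big\|_1\le2X(\tau)+3N_\tau .$$

The function subtracted in the $i$th term is a multiple of $\nu_{\tau,i}$. Comparing total masses shows that replacing it by $\pi^t_i\nu_{\tau,i}$ at most doubles the error. The same argument applies to the source, so

$$\delta_\tau\le K\big(X(\tau)+N_\tau\big).\tag{19}$$

*Step 3: part i).* By (6) and $\rho_\tau\le K\rho_0$,

$$N_\tau\le \frac Kh\,\langle c^0|\nabla\theta_\tau|\rangle .$$

On an edge with two safe endpoints, $c^0_e\le Kc_e$. Since $\langle c\rangle\le m$, Cauchy–Schwarz and (18) show that these edges contribute at most $K\sqrt{m/\tau}$ to the bracket.

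On every edge, $|\nabla_e\theta|\le Kn$. Each node meets $2m$ edges, so the remaining edges contribute at most

$$Kn\cdot2m\int_{\text{unsafe}}\rho_0\le Kmn\gamma .$$

With (19), this proves i).

*Step 4: part ii).* Trim the given arc in $A_i$ to the sub-arc $U_i$ between its first and last safe nodes. Take $U_i$ empty if the arc has no safe node. At all times, the pooled mass outside $\bigcup_iU_i$ is at most $K(\zeta+\gamma)$.

Let $\sigma_*=\rho_*\min_I\omega$. For nonempty $U_i$, let $\mu(\tau)=\min_{U_i}\sigma_\tau$. This function is nonincreasing, and $\mu(0)\ge\sigma_*$.

The endpoints of $U_i$ are safe, so they always have $\sigma\ge\sigma_*/2$. Whenever $\mu<\sigma_*/2$, a minimizing node is therefore interior to $U_i$, and both of its edges have $c_e=\mu$. At such times, (5) and (16) with $m=1$ give

$$-\frac d{d\tau}\mu^2\le K\gamma\max_eJ_e^2\le K\gamma F .$$

By (15), $\int_0^\infty F\,dr\le E(0)\le KL^2$. Thus $\mu^2\ge\sigma_*^2/4-K\gamma L^2$. Under the hypothesis on $\gamma$, this gives $\mu\ge\sigma_*/4$ for all time.

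By Cauchy–Schwarz and (18), the oscillation of $\theta_\tau$ on $U_i$ is at most

$$\sqrt{E(\tau)/\mu(\tau)}\le K(\rho_*\tau)^{-1/2}.$$

Hence $N_\tau\le K\big(\zeta+\gamma+(\rho_*\tau)^{-1/2}\big)$, and (19) proves ii).

*Step 5: part iii).* Let $\delta^s$ and $\delta^t$ be the source and target parts of $\delta_\tau$. Then

$$R^t_\tau(\mathcal A)\le\sum_i\pi^t_i\,\nu_{\tau,i}(\mathcal A\ne i)+\delta^t\le\Lambda\sum_i\pi^s_i\,\nu_{\tau,i}(\mathcal A\ne i)+\delta^t\le\Lambda\big(R^s_\tau(\mathcal A)+\delta^s\big)+\delta^t .$$

Since $\Lambda\ge1$, the claim follows. ∎

## D. Label matching in LAMDA

**Proof of Proposition 9.** Write $d_i=(1-d_{C+1})\tilde d_i$, where $\tilde d$ is a probability vector. The discriminator's integrand becomes

$$p\sum_i\eta_i\log\tilde d_i+2p\log(1-d_{C+1})+q\log d_{C+1}.$$

It is maximized by $\tilde d=\eta$ and $d_{C+1}=q/(q+2p)$. The latter equals $u$ for $w=1/3$.

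With $S=\eta$, and summing over the classes with $\eta_i>0$,

$$\sum_iS_i\nabla\log d_i=\nabla\log(1-u)+\sum_i\nabla\eta_i=\nabla\log(1-u).$$

The forces are therefore those of $\ell^t=\log u-\alpha\log(1-u)$ and $\ell^s=\log(1-u)$. The formulas for $a$, $b$ and $\Gamma$ follow. ∎

**Proof of Corollary 10.** We have $u_0/(1-u_0)=q_0/(2p_0)\le B_0/2$. Thus (A.1) and (A.2) hold on $I=[0,B_0/(B_0+2)]$ with $B=(B_0+2)^2$, and with $\gamma=|\alpha|$ when $\alpha\ne0$. Also $\rho_{\min}=\varepsilon$ and $\kappa=Mn^{1-m}\varepsilon$. Below, $K'$ denotes constants that depend on the fixed data.

The label marginals differ by $(1-\varepsilon)\bar\Delta\ge\bar\Delta/2$. By (12), $\|p_\tau-q_\tau\|_1\le\bar\Delta/4$ implies $\tau^*\le\tau$. In the other direction, $X(\tau)<\bar\Delta/8$ implies $\tau^*\ge\tau$.

*Case $\alpha>0$.* Theorem 3 gives $\tau^*\le K'\alpha^{-1}\log(1/\varepsilon)$. By (8), every boundary edge has $c_e\le\varepsilon\exp(K'\alpha\tau)$. Hence (13) gives

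$$X(\tau)\le K'\varepsilon\,\tau\exp(K'\alpha\tau).$$

At $\tau=\log(1/\varepsilon)/(2K'\alpha)$, the right side tends to zero with $\varepsilon$. This proves the lower bound.

*Case $\alpha=0$.* Here $D=\omega=1$, and $\sigma=\rho$ is constant in time. By (13), $X(\tau)\le K'\varepsilon\tau$, which gives the lower bound. Every edge has $c_e\ge\varepsilon$, so (5) and the Poincaré inequality on the fixed grid give

$$\frac d{d\tau}\operatorname{Var}_\rho(u)=-2E\le-\frac{\varepsilon}{K'}\operatorname{Var}_\rho(u).$$

Since $\|p-q\|_1^2\le K\operatorname{Var}_\rho(u)$, we get $\tau^*\le K'/\varepsilon$.

*Case $\alpha<0$.* Theorem 6 gives $X(\infty)\le K'\sqrt{\varepsilon/|\alpha|}$. This is below $\bar\Delta/8$ for small $\varepsilon$, so $\tau^*=\infty$.

It remains to check (6) with $h\ge1/K'$. Take $\xi=\varphi(z_i)$, where $z_i\in A_i$ and $\bar p(z_i)>0$. A node of $A_i$ with $\bar p>0$ is joined to $z_i$ by a path in $A_i$ whose edges have $c^0_e\ge1/K'$. Any other node of $A_i$ has $\rho_0=\varepsilon$, and is joined to $z_i$ by a path in $A_i$ whose edges have $c^0_e\ge\varepsilon$. In both cases,

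$$\rho_0(z)\,|\varphi(z)-\xi|\le K'\sum_{e\subset A_i}c^0_e|\nabla_e\varphi| .$$

Summing over $z\in A_i$ proves (6). Theorem 7 i) then gives the stated bound on $\delta_\tau$. ∎
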